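# The Shortest Experiment for Learning a Monotone Wiener System

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many samples are needed to identify an FIR filter with $d$ taps through a monotone static nonlinearity, when the bounded input may depend on past outputs. Let $\varepsilon$ be the required accuracy and $N=d\log_2(1/\varepsilon)$. If the nonlinearity is unknown but strictly increasing, the shortest randomized experiment has length $\Theta(d+N/\log N)$, uniformly in $d$ and $\varepsilon$. A deterministic one needs at most $O(d\log d)$ further samples. The overlap of successive regressors then costs only a constant factor. If the nonlinearity is a known quantizer with thresholds inside the output range and away from zero, the length is $\Theta(dN)$ for polynomially small $\varepsilon$. The overlap then costs the largest possible factor, $d$.**

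## I. Introduction

Consider a Finite Impulse Response (FIR) filter with $d$ taps whose output is seen through a monotone function. The RANKTRON of Pelckmans and Dai [1] learns such a Wiener system by comparing new outputs with earlier ones. Its analysis treats the regressors as arbitrary bounded vectors, and never uses that two successive regressors share $d-1$ entries. For a learner who chooses the input, this overlap is a handicap: each sample offers one free number instead of $d$. Any regressor can be loaded in $d$ steps, so the handicap costs at most a factor $d$. What does it actually cost?

Both extremes occur within the model class of [1]. With $N=d\log_2(1/\varepsilon)$, the worst-case lengths are as follows.

| Nonlinearity | Free regressors | One input signal |
|---|---|---|
| Unknown, strictly increasing (Theorem 1) | $\Theta(d+N/\log N)$ | $\Theta(d+N/\log N)$ |
| Known quantizer (Theorem 2) | $\Theta(N)$ | $\Theta(dN)$ |

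The order-based methods [1], [2] take the input as given. The length of worst-case experiments was studied for linear sensors in [3], and for quantized sensors in [4], [5], [6]. The designs of [5], [6] treat the taps separately and spend of order $d^2$ samples on refining each of them once. For free query points, a direction can be estimated from $\Theta(N)$ pairwise comparisons [7]. Loading those queries one at a time gives $O(dN)$ samples, the best earlier bound known to us for either row. That rankings can be worth more than single comparisons is known, see [8], [9], and the first entry of the table is elementary. The contribution here is the last column.

The paper is organized as follows. Section II states the problem, gives the algorithm and proves both theorems. Section III treats disturbances and two examples. Section IV concludes.

## II. Identification with Designed Inputs

### A. Monotone Wiener Systems and Experiments

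Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C>0$ are absolute constants which may change from line to line. We assume $d\ge2$ and $0<\varepsilon\le1/4$, so that $N\ge2d$.

**Definition 1 (Monotone FIR Wiener System)** *Let $\mathbf h=(h_0,\dots,h_{d-1})^T\ne0$ be real and let $f:\mathbb R\to\mathbb R$ be non-decreasing. The system $(\mathbf h,f)$ is*
$$y_t=f(z_t),\qquad z_t=\mathbf h^T\mathbf u_t,\qquad \mathbf u_t=(u_t,\dots,u_{t-d+1})^T,\tag1$$
*with $u_t=0$ for $t\le0$.*

**Definition 2 (Accurate Experiment)** *An experiment of length $T$ chooses each $u_t\in[-1,1]$, $1\le t\le T$, from the past outputs and its own coin tosses, and returns a vector $\hat{\mathbf h}$. It is $\varepsilon$-accurate if for every admissible $\mathbf h$, with probability at least $2/3$,*
$$\big\|\hat{\mathbf h}-\mathbf h/\|\mathbf h\|\big\|\le\varepsilon\quad\text{for all admissible }f.$$
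*With free regressors, it may choose any $\mathbf u_t\in[-1,1]^d$ at each step.*

Thus $f$ is a worst-case nuisance, even with respect to the coins.

We will twice use the following count. Suppose that the admissible directions $\mathbf h/\|\mathbf h\|$, projected on a hyperplane, cover a ball of radius $\rho$ in it. By comparing volumes, a maximal set of them at mutual distances above $2\varepsilon$ has at least $(\rho/2\varepsilon)^{d-1}$ elements. One estimate serves at most one of these. If an accurate experiment meets at most $\mathcal N$ output records for each outcome of its coins, then
$$\mathcal N\ge\tfrac23(\rho/2\varepsilon)^{d-1}.\tag2$$

**Proposition 1 (Counting Bound)** *If all unit vectors $\mathbf h$ and all strictly increasing $f$ are admissible, an $\varepsilon$-accurate experiment has $T\ge c(d+N/\log N)$, even with free regressors.*

*Proof:* Let $y_1=0$, and let $y_t$ be determined by the position of $z_t$ among its predecessors. Repeat the earlier output at a tie, take the midpoint between two neighbours, and step out by one at either end. These data fit a strictly increasing piecewise linear $f$. There are at most $(2T)^T$ records, so (2) with $\rho=1$ gives $T\ge cN/\log N$.

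Next let $f(z)=z$ and draw $\mathbf h$ uniformly from the sphere. By rotational invariance, its projection on the span of the regressors has mean squared norm at most $T/d$. Given the record, the remaining component is symmetrically distributed. When that component is longer than $1/4$, at most one of its two signs is served. The success probability is therefore at most $\frac12+\frac{8T}{15d}$, and $T\ge5d/16$. ∎

### B. Reading Small Signals from Ranks

In Subsections B–D, $f$ is strictly increasing and outputs are only compared with each other. Scaling the whole input changes no comparison, so we postpone the amplitude constraint. To *play* a signal on a window means to apply it there and at the $d-1$ preceding instants, using a local time origin.

Write $H(s)=\sum_jh_js^j$ and $\chi_n(t)=e^{2\pi it/n}$. Let $C_1$ be a large absolute constant, fixed in (13). Let $R$ be the least prime exceeding $4d+C_1N^{0.95}$, and put
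$$\eta=12N^{0.05}/R\le12N^{-0.9}/C_1.\tag3$$

**Lemma 1 (Reference Tone)** *In $O(R)$ samples and with probability at least $3/4$, one finds $a\in\{1,\dots,R-1\}$ and $b>0$ such that $\mu=|H(\chi_R(-a))|$ satisfies*
$$b/(18N^2)\le\|\mathbf h\|_\infty/\mu\le b.\tag4$$
*The same can be done deterministically, with $b=8$, in $O(R\log R)$ samples.*

*Proof:* Draw $a$ uniformly, and draw $s$ uniformly from $\{N+1,\dots,N+4d\}$. The nodes $\chi_R(-a)$, and likewise the nodes $s$, have modulus at most $3N$ and separation at least $4/R$. By Lagrange interpolation, fewer than $d$ nodes of either kind have $|H|<N^{-Cd}\|\mathbf h\|_\infty$. All have $|H|\le N^{Cd}\|\mathbf h\|_\infty$. So with probability at least $1/2$, both $\mu$ and $|H(s)|$ are within a factor $N^{Cd}$ of $\|\mathbf h\|_\infty$.

Play a positive and a negative unit impulse. The largest hidden value is $\|\mathbf h\|_\infty$. Play one period of $\cos(2\pi at/R)$. The largest hidden value lies in $[\mu/2,\mu]$. Finally play $\pm s^{-t}$ for $|t|\le2Cd+2$. The larger value at each $t$ is the mark $|H(s)|s^{-t}$.

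Accept if each of the two maxima falls between consecutive marks, as it does on the above event. Then $\|\mathbf h\|_\infty/\mu$ is known within a factor $2s^2\le18N^2$. Two trials give the stated probability.

For the deterministic version, given $I\subset\{1,\dots,R-1\}$, play one period of the real and imaginary parts of $\pm\sum_{a\in I}\chi_R(at)$. Let $m(I)$ be the largest hidden value. This quantity is subadditive over disjoint unions, and comparisons reveal which of two sets has the larger $m$.

For the full set the hidden signal is $Rh_t-\sum_jh_j$, with $h_t=0$ for $d\le t<R$. So $m\ge R\|\mathbf h\|_\infty/2$. Halve the set repeatedly, keeping the better half. After at most $\lceil\log_2R\rceil$ steps a singleton remains, and
$$d\|\mathbf h\|_\infty\ge\mu\ge m(\{a\})\ge\|\mathbf h\|_\infty/4.\qquad∎$$

Let $n\in\{d,d+1\}$ be odd. The unknowns from now on are
$$x_\omega=H(\chi_n(-\omega))/\mu,\qquad\omega\in\mathbb Z_n.$$

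**Lemma 2 (Reading)** *After a preparation of $O(R)$ samples, the following can be done any number of times, at a cost of at most $4d$ samples each. Given $w\in\mathbb C^n$, a list $S$ of at most $n$ elements of $\mathbb Z_n$, and a bound $\beta$ on the norm of*
$$\Big(\sum_\omega w_\omega x_\omega\chi_n(\omega t)\Big)_{t\in S},\tag5$$
*this vector is found with error at most $\eta\beta$.*

*Proof:* For $l=0,\dots,10$, let $\alpha_l=N^{-l/20}$ and play one period of $\alpha_l\cos(2\pi at/R)$. In units of $\mu$, this stores a ruler with marks $\alpha_l\cos(2\pi j/R+\varphi)$, $j\in\mathbb Z_R$, where $\varphi$ is unknown.

Let $z\in[-1,1]$ be a later hidden value in the same units. Comparisons give the number $\nu_l$ of marks of ruler $l$ which exceed $z$. If $|z|\le\alpha_l$, counting equally spaced points on an arc gives
$$|\alpha_l\cos(\pi\nu_l/R)-z|\le\pi\alpha_l/R.$$

Use the largest $l$ with $0<\nu_l<R$, or $l=0$ if there is none. Then $|z|\le\alpha_l$. If $l<10$, we also have $|z|\ge\alpha_{l+1}\cos(\pi/R)\ge\alpha_{l+1}/2$. Hence the error is at most
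$$\frac\pi R\big(2N^{0.05}|z|+N^{-1/2}\big).\tag6$$

Now play one period of the real and imaginary parts of $\beta^{-1}\sum_\omega w_\omega\chi_n(\omega t)$. The hidden values on $S$ are at most $2N$ real numbers of total norm at most one. By (6), the total error is at most $11N^{0.05}/R<\eta$. ∎

### C. Null Probes

A reading has fixed relative accuracy. To make repeated progress, we therefore read only at instants where the current model predicts zero. The difficulty is that the filter may pass only an irregular set $\Omega$ of frequencies. Using only these, a bounded number of signals must have enough zeros to expose every model error other than a common gain.

Let $\emptyset\ne\Omega\subset\mathbb Z_n$ and $k=|\Omega|$. Put $\Phi_{t\omega}=k^{-1/2}\chi_n(\omega t)$ for $\omega\in\Omega$, and let $\Phi_S$ consist of the rows listed in $S$. Write $D_w=\operatorname{diag}(w)$.

**Definition 3 (Null Probe)** *A null probe is a list $S$ of at most $n$ instants, together with $w\in\mathbb C^\Omega$ such that $\Phi_Sw=0$.*

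**Lemma 3 (A Bounded Number of Probes Suffices)** *There is an absolute constant $r$ such that, for every odd $n$ and every $\Omega$, there are at most $r$ null probes $(S_l,w_l)$ with the following property. The matrix $X$ obtained by stacking the blocks $\Phi_{S_l}D_{w_l}$ satisfies $X\mathbf1=0$ and*
$$\|e\|\le\|Xe\|\le\kappa\|e\|\quad\text{for all }e\perp\mathbf1,\qquad\kappa=Ck^{4/5}.\tag7$$

This is a self-calibration statement in the spirit of [10]. Here, however, $\Omega$ is arbitrary, and a logarithmic number of probes would spoil Theorem 1. Step 2 below follows the principle that a spectral gap forces rank expansion [11]. Step 3 is a quantitative form of Flanders' observation [12] that a linear space of matrices maps the kernel of a member of maximal rank into that member's range.

We use two published consequences of the solution of the Kadison–Singer problem [13].

**(F1)** [14]. There are absolute $c_0,C_0>0$ with this property. If unit vectors $v_1,\dots,v_n\in\mathbb C^k$ satisfy $\sum_tv_tv_t^*=(n/k)I$, then $c_0I\preceq\sum_{t\in S}v_tv_t^*\preceq C_0I$ for some subset $S$.

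**(F2)** [15]. For every $\Gamma\ge1$ there are $r_\Gamma$ and $c_\Gamma>0$ with this property. Every finite family of unit vectors with $\sum_tv_tv_t^*\preceq\Gamma I$ splits into at most $r_\Gamma$ subfamilies, each with Gram matrix at least $c_\Gamma I$.

*Proof of Lemma 3:* If $k$ is below an absolute constant, use $S=\{0\}$ with suitably scaled differences of coordinate vectors. So assume that $k$ is large. Let $\Delta_j(Y)$ denote the Frobenius distance from $Y$ to the matrices of rank at most $j$.

*Step 1: the instants.* Let $\theta=10^{-9}$, $p=2\lceil\theta k\rceil$ and $j=\lceil48\theta p\rceil$. Then $p\le3\theta k$ and $j\le49\theta p$. Draw $t_1,\dots,t_{p/2}$ independently and uniformly from $\mathbb Z_n$, and let $S$ list all $\pm t_l$. Put $B=\Phi_S$ and $K=B^*B$. The matrix $K$ is real, with
$$K_{\omega\omega'}=\frac2k\sum_l\cos\big(2\pi t_l(\omega-\omega')/n\big).$$

Since $n$ is odd, the difference of any two members of the list is uniform. Hence $\mathbb E\|BB^*-I\|_F^2\le p^2/k$.

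For $\omega\ne\omega'$, the cosines have mean $0$ and variance $1/2$. Call the pair *weak* if $|K_{\omega\omega'}|\le\sqrt p/(100k)$. By the Berry–Esseen theorem this has probability at most $1/64$.

By Markov's inequality we can fix $S$ with $\|BB^*-I\|_F^2\le12\theta p$ and at most $k^2/8$ weak ordered pairs. Let $P$ be the orthogonal projection on the range of $K$, and let $Q=I-P$. Both are real, and $BQ=0$. Since $K$ and $BB^*$ have the same nonzero eigenvalues, at most $j$ of these lie below $1/2$, and
$$\|K-P\|_F^2\le12\theta p,\qquad\|B\|^2\le2\sqrt k.\tag8$$

*Step 2: low rank forces a cluster.* For $\zeta\in\mathbb C^\Omega$, put $Y_\zeta=BD_\zeta Q$ and $\xi=\operatorname{Re}\zeta$. Let $\xi_*$ be a median of the entries of $\xi$, and let $\lambda$ be a median of the numbers $|\xi_\omega-\xi_*|$. We claim that
$$\lambda^2\le C\,\Delta_j(Y_\zeta)^2/p.\tag9$$

Assume $\lambda>0$ and put
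$$\phi_\omega=\frac{\xi_\omega-\xi_*+i\lambda}{\xi_\omega-\xi_*-i\lambda}.$$
These numbers have modulus one, and zero is a median of both their real and their imaginary parts. Their mean therefore has squared modulus at most $1/2$, so that $\sum_{\omega,\omega'}|\phi_\omega-\phi_{\omega'}|^2\ge k^2$. Weak pairs contribute at most $k^2/2$. Hence the commutator satisfies $\|[K,D_\phi]\|_F^2\ge p/20000$.

By (8), $\|[P,D_\phi]\|_F^2\ge p/40000$. Since $\|[P,D_\phi]\|\le2$,
$$\Delta_{8j}([P,D_\phi])^2\ge p/40000-32j\ge p/80000.$$

Conversely, let $V=(D_\xi-(\xi_*+i\lambda)I)^{-1}$. Then $\|V\|\le1/\lambda$ and $[P,D_\phi]=-2i\lambda V[P,D_\xi]V$. It follows that
$$\tfrac\lambda2\Delta_{8j}([P,D_\phi])\le\Delta_{8j}([P,D_\xi])\le2\Delta_{4j}(PD_\xi Q)\le2\Delta_{2j}(PD_\zeta Q)\le2\sqrt2\,\Delta_j(Y_\zeta).$$
The second inequality uses $[P,D_\xi]=PD_\xi Q-(PD_\xi Q)^T$. The third takes real parts, which at most doubles the rank. The fourth uses that $P$ differs by rank at most $j$ from a matrix $\Lambda B$ with $\|\Lambda\|\le\sqrt2$. This proves (9).

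*Step 3: a large set of frequencies is calibrated.* Let $r_1=\lceil k/j\rceil$, which is bounded by an absolute constant. Take independent standard complex Gaussian vectors $g^1,\dots,g^{r_1}$ and the null probes $(S,Qg^l)$. Their stacked matrix is linear in the scalar Gaussian entries, say $X_1=\sum_ag_aA_a$. The vectors $A_a\zeta$ are the columns of $I_{r_1}\otimes Y_\zeta$.

Put $G=(k^{-2}I+X_1^*X_1)^{-1}$. The Wirtinger derivative of $X_1G$ in $g_a$ is $(I-X_1GX_1^*)A_aG$. Gaussian integration by parts, $\mathbb E[\bar g_a\psi]=\mathbb E[\partial\psi/\partial g_a]$, therefore gives
$$k\ge\mathbb E\operatorname{tr}(X_1^*X_1G)=\mathbb E\sum_a\operatorname{tr}\big(A_a^*(I-X_1GX_1^*)A_aG\big).$$

We have $I-X_1GX_1^*\succeq\Pi$, where $\Pi$ projects on the orthogonal complement of the range of $X_1$. That range has dimension at most $k\le r_1j$. Given $X_1$, let $\zeta$ be centred circular complex Gaussian with covariance $G$. Then
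$$k\ge\mathbb E\|\Pi(I_{r_1}\otimes Y_\zeta)\|_F^2\ge\mathbb E\,\Delta_{r_1j}(I_{r_1}\otimes Y_\zeta)^2=r_1\mathbb E\,\Delta_j(Y_\zeta)^2.$$
As $k/r_1\le j\le p$, (9) gives $\mathbb E\lambda^2\le C$.

By Markov's inequality and a union bound, we can fix the $g^l$ so that $\mathbb E_\zeta\lambda^2\le C$ and every $\|Qg^l\|_\infty\le2\sqrt{\ln k}$. In particular, $\|X_1\|\le Ck^{1/4}\sqrt{\ln k}$ by (8).

For an absolute $\lambda_0$, we now have $\lambda\le\lambda_0$ with probability at least $1/2$. In that case at least $k^2/4$ ordered pairs satisfy $|\xi_\omega-\xi_{\omega'}|\le2\lambda_0$. By averaging, there are $\omega_0$ and a set $\mathcal A$ with $|\mathcal A|\ge k/16$ such that
$$\Pr\big(|\xi_\omega-\xi_{\omega_0}|\le2\lambda_0\big)\ge1/16\qquad(\omega\in\mathcal A).$$

Let $v$ be the difference of the coordinate vectors at $\omega$ and $\omega_0$. The variable $\xi_\omega-\xi_{\omega_0}$ is normal with variance $v^*Gv/2$, so the last display forces $v^*Gv\le C$. The inequality $|v^*e|^2\le(v^*Gv)(e^*G^{-1}e)$ now gives, for every $e$,
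$$\max_{\omega\in\mathcal A}|e_\omega-e_{\omega_0}|\le C\big(\|X_1e\|+\|e\|/k\big).\tag{10}$$

*Step 4: the remaining frequencies.* By (F1), choose $S'$ with $c_0I\preceq\Phi_{S'}^*\Phi_{S'}\preceq C_0I$. Restricted to the columns in $\mathcal A$, its rows have a common norm of at least $1/4$. By (F2), $S'$ splits into boundedly many sets $S_l'$ whose restricted matrices have right inverses of norm at most $C$.

Hence there are vectors $v_l$ supported on $\mathcal A$, with $\|v_l\|\le C\sqrt k$, such that
$$\big(S_l',\ k^{-1/2}(\mathbf1_{\Omega\setminus\mathcal A}+v_l)\big)$$
are null probes. Their stacked matrix $X_2$ has norm at most $C$.

Suppose $e_{\omega_0}=0$. Block $l$ of $\sqrt kX_2e$ differs from $\Phi_{S_l'}e_{\Omega\setminus\mathcal A}$ by at most $C\sqrt k\|e_{\mathcal A}\|_\infty$. The lower bound on $\Phi_{S'}$ and (10) give
$$\|e\|\le C\sqrt k\big(\|X_1e\|+\|X_2e\|+\|e\|/k\big).$$
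For large $k$, the last term is absorbed on the left. If $e\perp\mathbf1$, apply this to $e-e_{\omega_0}\mathbf1$, which is at least as long as $e$. Multiplying all probes by $C\sqrt k$ yields (7), with upper constant $Ck^{3/4}\sqrt{\ln k}\le Ck^{4/5}$. ∎

### D. The BRIDGE Algorithm for Learning $\mathbf h$

Like a measuring bridge, the algorithm balances unknown gains against each other and reads the residual. Let $\gamma=N^{-0.1}$, and let $J$ be the least integer with $\gamma^J\le\varepsilon/(300N^4)$. Then
$$dJ=O(d+N/\log N),\qquad nJ\le CN.\tag{11}$$
Put
$$\beta_i=db\gamma^i,\qquad\delta_i=2\eta\sqrt{nJ}\,\gamma^{i-1}.\tag{12}$$
By (3), (11) and $k\le N$, we can fix $C_1$ so that
$$\delta_0\le\gamma/64,\qquad\sqrt r\,\eta\kappa\le\gamma/4.\tag{13}$$
Products and quotients of vectors are taken entrywise.

---

**Algorithm 1** The BRIDGE

**Require:** Find a tone by Lemma 1 and prepare the rulers of Lemma 2. Let $\Omega=\emptyset$ and $\hat x=0$.

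**for** $i=1,\dots,J$ **do**

(1) Read (5) with $w=n^{-1/2}\mathbf1_{\Omega^c}$, $S=\mathbb Z_n$ and bound $\sqrt n\beta_{i-1}$. Invert the unitary Fourier transform to get an estimate $\tilde x$ of $x$ on $\Omega^c$.

(2) For each $\omega\notin\Omega$ with $|\tilde x_\omega|\ge\beta_i/2$, add $\omega$ to $\Omega$ and set $\hat x_\omega=\tilde x_\omega$.

**end for**

Choose null probes $(S_l,w_l)$ for $\Omega$ by Lemma 3.

**for** $i=0,\dots,J-1$ **do**

(3) For each $l$, read (5) on $S_l$ with bound $\kappa\delta_i$, taking $w=k^{-1/2}w_l/\hat x$ on $\Omega$ and zero elsewhere. Stack the readings into $\tilde z$.

(4) Let $\hat e\perp\mathbf1$ minimize $\|X\hat e-\tilde z\|$. On $\Omega$, replace $\hat x$ by $\hat x(\mathbf1+\hat e)$.

**end for**

**Return** the real part of the first $d$ inverse Fourier coefficients of $\hat x$, normalized.

---

**Theorem 1 (Optimal Length for Strictly Increasing $f$)** *Let all unit vectors $\mathbf h$ and all strictly increasing $f$ be admissible. For all $d\ge2$ and $\varepsilon\le1/4$, the shortest $\varepsilon$-accurate experiment has length*
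$$\Theta\Big(d+\frac N{\log N}\Big),$$
*with absolute constants. There is a deterministic one of length $O(d\log d+N/\log N)$.*

Neither continuity of $f$ nor any condition on the zeros of $H$ is needed. The deterministic bound is also optimal whenever $\log(1/\varepsilon)\ge\log^2d$.

*Proof:* The lower bound is Proposition 1. Algorithm 1 has the stated lengths by Lemmas 1 and 2 and (11). It is a finite decision tree, so its inputs have a finite bound depending only on $d$ and $\varepsilon$. Dividing all inputs by this bound restores $|u_t|\le1$. It remains to prove accuracy when (4) holds.

Initially $\|x\|_\infty\le\beta_0$. If $|x_\omega|\le\beta_{i-1}$ outside $\Omega$, step (1) has error at most $\eta\sqrt n\beta_{i-1}\le\beta_i/2$. Frequencies left outside thus have $|x_\omega|\le\beta_i$. On the newly added ones, $x/\hat x-\mathbf1$ has norm at most $2\eta\sqrt n/\gamma$. Since $\|x\|\ge b/(18N^2)$, the first loop ends with
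$$\|x_{\Omega^c}\|\le\sqrt n\beta_J\le\varepsilon\|x\|/16,\qquad\|(x/\hat x-\mathbf1)_\Omega\|\le\delta_0.\tag{14}$$
In particular, $\Omega\ne\emptyset$.

On $\Omega$, write $x/\hat x=\sigma\mathbf1+e$ with $e\perp\mathbf1$. We show that after $i$ passes of the second loop,
$$\|e\|\le\delta_i,\qquad|\sigma-1|\le\delta_0+\dots+\delta_i\le\gamma/8.$$
The last inequality follows from (13) and $1/(1-\gamma)\le8$. The case $i=0$ follows from (14).

The vector read in step (3) is $X(\sigma\mathbf1+e)=Xe$, so the bound supplied there is valid. By (7) and (13), $\|\hat e-e\|\le\gamma\delta_i/4$. Hence $\|\hat e\|\le2\delta_i\le1/2$. The new ratio is
$$\frac{\sigma\mathbf1+e}{\mathbf1+\hat e}=\sigma\mathbf1+\frac{e-\sigma\hat e}{\mathbf1+\hat e}.$$
The last term has norm at most $2(\gamma\delta_i/4+2\delta_i\gamma/8)=\delta_{i+1}$. Moving its mean into $\sigma$ completes the induction.

At the end, $|\hat x_\omega|\le2|x_\omega|$ and $\|e\|\le\varepsilon/32$. With (14), this gives $\|x-\sigma\hat x\|\le\varepsilon\|x\|/8$. Also $|\sigma|\ge7/8$ and $\operatorname{Re}(1/\sigma)\ge1/2$. By Parseval's identity, the unnormalized estimate is within relative distance $2\varepsilon/7$ of $\operatorname{Re}(1/\sigma)\mathbf h/\mu$. Normalization at most doubles this error. ∎

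### E. Learning from Quantized Outputs

A *quantizer* is a non-decreasing function which is locally constant except for jumps at finitely many thresholds. Once the filter is approximately known, a sample is informative only if $z_t$ is near a threshold. We construct a filter whose output can rarely be there, whatever the input.

**Theorem 2 (Optimal Length for Quantizers)** *Let $0<\vartheta\le1/2$, $p=\lceil\log_2(4/\vartheta)\rceil$ and $m=4096p$. Let $d\ge2m$ and $\varepsilon\le d^{-10m}$. Let $f$ be a known quantizer with $1\le M\le d$ thresholds, all of modulus at least $\vartheta$. Given a nominal filter $\mathbf g$ with $\|\mathbf g\|_1=1$, admit all $\mathbf h$ with $\|\mathbf h-\mathbf g\|_1\le1/10$.*

*(a) For some $\mathbf g$, every $\varepsilon$-accurate experiment has length*
$$T\ge\frac{c\,d^2\log(1/\varepsilon)}{Mp}.\tag{15}$$

*(b) If some threshold has modulus at most $1/2$, then for every $\mathbf g$, $O(N)$ free regressors suffice. Hence so does an experiment of length $O(dN)$.*

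For fixed $\vartheta$ and $M$, the two bounds agree. So the quadratic cost of treating the taps one by one cannot be avoided in general. The prior set here differs from those in [4]–[6], and (15) is not claimed for filters whose taps are all positive.

*Proof of (a):* Identify filters with polynomials in the backshift $q^{-1}$. Let $\nabla=1-q^{-1}$, and let $W_s$ be the moving average of length $s$, so that $\|\nabla W_s\|_1=2/s$. Put
$$s=\Big\lfloor\frac d{p+m}\Big\rfloor,\qquad L=256ps=\frac{ms}{16},\qquad\mathbf g^0=\Big(\frac s2\nabla\Big)^pW_s^{p+m}.$$
Then $d/64\le L\le d$, and $\mathbf g^0$ has at most $d$ taps. With $\alpha=1/64$, its gain at the frequency $2\alpha/s$ shows that
$$\|\mathbf g^0\|_1\ge\alpha^p\Big(\frac{\sin\alpha}\alpha\Big)^{4097p}\ge128^{-p}.$$
Hence $\mathbf g=\mathbf g^0/\|\mathbf g^0\|_1$ satisfies
$$\|\nabla^m\mathbf g\|_1\le128^p(2/s)^m,\qquad\|W_{256s}^p\,\mathbf g\|_1\le2^{-p}.\tag{16}$$

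Let $\bar z$ be the response of $\mathbf g$ to any input bounded by one, and let $\delta=d^{-2m}$. We claim that for each threshold $\tau$, any $L$ consecutive instants contain fewer than $m$ at which $|\bar z_t-\tau|\le\delta$.

Suppose that $t_1,\dots,t_m$ are such instants. The polynomial of degree below $m$ interpolating $\bar z-\tau$ there is bounded on the window by $\delta mL^{m-1}\le2^{-p}$.

A divided difference on integer nodes is a convex combination of divided differences of the same order on consecutive integers (Popoviciu's lemma, see [16]). Those of order $m$ are thus bounded by $\|\nabla^m\bar z\|_\infty/m!$. By Newton's formula and (16), the interpolation error at each instant of the window is at most
$$128^p(2L/s)^m/m!\le128^p(e/8)^m\le2^{-p}.$$

So $|\bar z_t-\tau|\le2\cdot2^{-p}$ throughout the window. But $W_{256s}^p$ is a weighted average over at most $L$ instants, and by (16) this average of $\bar z$ has modulus at most $2^{-p}$. It follows that $|\tau|\le3\cdot2^{-p}<\vartheta$, a contradiction.

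Now restrict to $\mathbf h=\mathbf g+\mathbf v$ with $\mathbf v\perp\mathbf g$ and $\|\mathbf v\|\le\delta/\sqrt d$. Then $|z_t-\bar z_t|\le\delta$, and (2) applies with $\rho=\delta/d$.

Fix the coins. The past outputs determine $\bar z_t$, and hence the number $k_t$ of thresholds within $\delta$ of it. The next output has at most $3^{k_t}$ possible values. By the claim, $\sum_tk_t\le Mm\lceil T/L\rceil$ along every record. A uniform random descent of the tree of records thus reaches each leaf with probability at least $3^{-Mm\lceil T/L\rceil}$, which bounds the number of leaves. By (2),
$$3^{Mm\lceil T/L\rceil}\ge\tfrac23\Big(\frac\delta{2d\varepsilon}\Big)^{d-1}\ge\varepsilon^{-d/2}.$$
Therefore $\lceil T/L\rceil\ge d\ln(1/\varepsilon)/(2Mm\ln3)\ge2$, and (15) follows.

*Proof of (b):* Let $\tau$ be a threshold with $|\tau|\le1/2$. Put $\mathbf s=\operatorname{sign}(\mathbf g)$ and $a=\mathbf h^T\mathbf s\ge0.9$. For $|\alpha|\le0.9$, the regressors $\alpha\mathbf s$ and $\alpha\mathbf s+\mathbf e_j/10$ are allowed, where $\mathbf e_j$ is a coordinate vector. Their hidden values cross $\tau$ at
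$$\alpha_*=\tau/a\qquad\text{and}\qquad\alpha_j=(\tau-h_j/10)/a,$$
both inside that range. Bisection finds all these crossings within $\varepsilon/(100d)$, using $O(d\log(d/\varepsilon))=O(N)$ regressors. Since $h_j/a=10(\alpha_*-\alpha_j)$ and $\|\mathbf h/a\|\ge d^{-1/2}$, this gives the direction within $\varepsilon$. ∎

With free regressors there are at most $(2M+1)^T$ records. So (2) also gives the matching bound $\Omega(N)$ in the table.

## III. Applications

The deterministic algorithm does not depend on exact comparisons.

**Corollary 1 (Small Disturbances)** *There is an absolute $C$ such that the deterministic bound of Theorem 1 also holds for $y_t=f(z_t+v_t)$, for any disturbance with $|v_t|\le(\varepsilon/d)^C$.*

*Proof:* Here $b=8$ and $\gamma^J\ge\varepsilon/(300N^5)$. By (7), the entries of the probes are at most $\kappa\sqrt k$. As long as the readings obey Lemma 2, the proof of Theorem 1 gives $|\hat x_\omega|\ge\beta_J/8$ on $\Omega$. All unscaled inputs are therefore bounded by a fixed power of $d/\varepsilon$, which we use as the scaling factor.

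Let $\bar v$ bound the disturbance in the unscaled units. Each halving in Lemma 1 loses a further $2\bar v$ at most. In Lemma 2, each count $\nu_l$ lies between the undisturbed counts for $z\pm2\bar v/\mu$, so (6) grows by $O(\bar v/\mu)$. For large $C$ we still have $\mu\ge\|\mathbf h\|_\infty/8$, and the total reading error stays below $12N^{0.05}/R=\eta$. ∎

As a first example, suppose the taps are integers bounded by a fixed power $d^B$. Distinct directions are then at least $d^{-2B-1}$ apart. By Theorem 1, the filter is recovered exactly, up to a positive gain and with probability at least $3/4$, from the ordering of $O(d)$ outputs.

As a second example, take the nonlinearity $f_0(z)=\operatorname{sign}(z+0.5)+\operatorname{sign}(z-2)$ used in [1], with inputs bounded by $U\ge1$. After rescaling, Theorem 2 applies with $\vartheta=1/(2U)$. In its range of $d$ and $\varepsilon$, the worst case needs
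$$\Omega\big(d^2\log(1/\varepsilon)/\log(8U)\big)$$
samples. A polynomially larger amplitude thus saves at most a logarithmic factor. Adding any strictly increasing function to $f_0$, however small, brings the length down to $O(d+N/\log N)$.

## IV. Conclusions

This paper determined what the overlap of FIR regressors costs in the identification of a monotone Wiener system. With a strictly increasing nonlinearity, earlier outputs form a ruler around zero, and every filter can be steered to zero at enough instants. With a quantizer, information arrives only near the thresholds, and some filters can visit these only a bounded number of times in $d$ steps.

The results count samples, not arithmetic operations. The constants are large, and the probes come from an existence argument. It remains open whether deterministic experiments need the term $d\log d$, and what the optimal length is for a quantizer with a threshold exactly at zero.

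## References

[1] K. Pelckmans and L. Dai, "A simple recursive algorithm for learning a monotone Wiener system," *Proc. IEEE CDC-ECC*, 2011.

[2] K. Pelckmans, "MINLIP for the identification of monotone Wiener systems," *Automatica*, vol. 47, 2011.

[3] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Systems & Control Letters*, vol. 20, 1993.

[4] L. Y. Wang, J.-F. Zhang, and G. G. Yin, "System identification using binary sensors," *IEEE Trans. Automatic Control*, vol. 48, 2003.

[5] M. Casini, A. Garulli, and A. Vicino, "Input design in worst-case system identification using binary sensors," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[6] ——, "Input design in worst-case system identification with quantized measurements," *Automatica*, vol. 48, 2012.

[7] X. Tao et al., "Gradient testing and estimation by comparisons," preprint, 2026.

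[8] B. Doerr and C. Winzen, "Ranking-based black-box complexity," *Algorithmica*, vol. 68, 2014.

[9] Z. Pan, Y. Xia, and C. S. Chan, "When do rankings beat signs? Gradient direction recovery under even nuisance," arXiv:2611.26055, 2026.

[10] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," *SIAM J. Imaging Sciences*, vol. 11, 2018.

[11] A. Lubotzky and E. Zelmanov, "Dimension expanders," *J. Algebra*, vol. 319, 2008.

[12] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[13] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Annals of Mathematics*, vol. 182, 2015.

[14] S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

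[15] M. Bownik, P. G. Casazza, A. W. Marcus, and D. Speegle, "Improved bounds in Weaver and Feichtinger conjectures," *J. Reine Angew. Math.*, vol. 749, 2019.

[16] C. de Boor, "Divided differences," *Surveys in Approximation Theory*, vol. 1, 2005.
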